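# Long Horizons in Stackelberg Location Planning under Cumulative Demand: Optimistic Schedules Are Cyclic, Pessimistic Profitability Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that relocates a temporary facility in a stable market may expect its best schedule to settle into a repeated tour. This is far from evident when unmet demand accumulates and a competitor reacts to the announced schedule. We examine the question in the Stackelberg location problem of Silva, Carvalho and Jena, and find that the answer depends on how the competitor breaks ties. In the optimistic variant with constant demands, an optimal schedule repeats one tour between a bounded opening and a bounded ending, and the long-run profit is rational and computable. The same holds in the pessimistic variant when all locations have the same reward. Once a single location may have a different reward, the pessimistic variant simulates every total min-plus automaton. It is then undecidable whether the company can ever break even, and its long-run profit can be irrational. In one fixed market, with the horizon written in binary, the optimistic variant is solvable in polynomial time while the pessimistic variant is PSPACE-complete.

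**Keywords:** Competitive Facility Location, Cumulative Demand, Pessimistic Bilevel Programming, Cyclic Schedules, Undecidability.

## 1 Introduction

Mobile services and pop-up stores often follow a rotation. They visit a few sites, let demand recover at each one, and return. A rotation is easy to operate, and its profit per period tells the company whether the business covers its overhead. Under competition it is also easy to exploit, since a rival can arrive one period earlier and collect the demand that has built up.

Silva et al. (2026) model this situation as the *Competitive Dynamic Facility Location Problem under Cumulative Customer Demand* (CDFLP-CCD). A leader announces where *her* facility will be in each of $T$ periods, and a follower then chooses *his* schedule. Among his optimal reactions, he picks the best one for the leader in the optimistic variant and the worst one in the pessimistic variant. These authors prove that the optimistic variant is $\Sigma_2^p$-complete and point to the number of periods as a driver of difficulty. Their experiments, with up to seven periods, show similar trends for the two variants.

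We ask what happens when the market stays the same and only the horizon grows. Does the leader end up following a rotation, and can she compute its profit? Our contributions are the following.

1. We prove that an optimal reaction of the follower is within a constant of optimal on every final part of the horizon. The optimistic variant thus becomes a longest-walk problem in a graph that does not depend on $T$. With constant demands, it has cyclic optimal schedules and a rational, computable long-run profit. These results extend to the pessimistic variant with identical rewards.
2. We show that the pessimistic variant simulates every total min-plus automaton. The simulation uses constant demands, one facility per player, and identical rewards at all locations but one. It works for every positive splitting factor.
3. We deduce that pessimistic profitability is undecidable, that the finite-horizon problem can be PSPACE-complete in a fixed market, and that there is a market in which every rotation loses a constant fraction of the optimal profit.
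4. We show that, with identical rewards, the relative gain from cooperation vanishes as the horizon grows.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 interprets them for planners, and Section 6 lists open questions. All proofs are in Appendix A.

## 2 Literature Review

The closest work is that of Silva et al. (2026), which builds on the monopolistic model of Silva et al. (2025). Its hardness proof uses time-varying demands and a number of locations proportional to $T$, so it does not isolate the effect of the horizon. Two other research streams bear on our question.

### 2.1 Tie-Breaking in Bilevel Programming

Tie-breaking is known to affect complexity. Bilevel linear programs with a fixed number of follower variables are polynomially solvable in the optimistic case (Deng, 1998), but NP-hard in the pessimistic case with coupling constraints (Ketkov and Prokopyev, 2025). With several followers and linear data, Aussel et al. (2026) obtain NP-completeness in the optimistic case and $\Sigma_2^p$-completeness in the pessimistic one.

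### 2.2 Long-Run Games and Weighted Automata

In mean-payoff games where the leader observes and answers the follower's moves, both Stackelberg values are computable (Gupta and Schewe, 2014; Filiot et al., 2020). A leader who announces a whole schedule is closer to the blind player of Degorre et al. (2010), whose zero-sum games are undecidable. Meyerovitch and Young (2025) study a related zero-sum game and give examples without periodic equilibria.

Undecidability of this kind goes back to Krob's (1994) theorem on min-plus automata. Proofs through counter machines are due to Almagor et al. (2011) and to Colcombet (see Daviaud et al., 2017). Daviaud et al. (2017) show that the optimal growth rate of tropical matrix products is uncomputable in general, but computable when all entries are finite.

### 2.3 Relation to Our Work

The separations of Section 2.1 lie within the polynomial hierarchy, whereas ours is between a decidable and an undecidable problem. It does not follow from Section 2.2. The undecidability results there rely on forbidden transitions, while in the CDFLP-CCD both players may use every location in every period. Conversely, accumulated demand is unbounded, so the positive result for finite entries does not apply directly.

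We borrow several tools: the normalised subset construction for weighted automata (Gaubert, 1995; Mohri, 1997), a classical exchange argument for long walks (see Hartmann and Arguelles, 1999), the paired rankings of McGarvey (1953), and the counter checks of Almagor et al. (2011). The new ingredients are the bound on optimal reactions (Lemma 1) and the simulation by a market (Theorem 2).

## 3 Mathematical Formulation

### 3.1 Problem Definition

We use the model of Silva et al. (2026), writing schedules as words. A *market* consists of finite sets $\mathcal I$ of locations and $\mathcal J$ of customers, strict rankings $\succ_j$ of $\mathcal I\cup\{0\}$, positive integer rewards $r_i$, and a rational splitting factor $\rho\in[0,1]$. Each consideration set $C_j=\{i: i\succ_j0\}$ is nonempty. The leader chooses $\mathbf y=y_1\cdots y_T$ and the follower chooses $\mathbf z=z_1\cdots z_T$. Both are words over $\mathcal I\cup\{0\}$, where $0$ means that no facility is opened.

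In period $t$, customer $j$ spawns an integer demand $d_j^t\ge0$. The customer is *served* if $y_t\in C_j$ or $z_t\in C_j$, and then brings all its accumulated demand to the preferred location $i$ of the two. The owner earns $r_i$ per unit. If $y_t=z_t$, the leader obtains a fraction $\rho$ of this demand and the follower obtains the rest. Demand still waiting after period $T$ earns nothing.

Let $\pi^L$ and $\pi^F$ be the two profits, and let $\mathcal F(\mathbf y)=\arg\max_{\mathbf z}\pi^F(\mathbf y,\mathbf z)$. The optimistic and pessimistic values are
$$V^o(T)=\max_{\mathbf y}\max_{\mathbf z\in\mathcal F(\mathbf y)}\pi^L(\mathbf y,\mathbf z),\qquad V^p(T)=\max_{\mathbf y}\min_{\mathbf z\in\mathcal F(\mathbf y)}\pi^L(\mathbf y,\mathbf z).$$

### 3.2 Long-Horizon Questions

A *stationary instance* is a market with constant demands $d_j^t=d_j\ge1$ and no prescribed horizon. For either variant, its *long-run profit* is $\lambda=\limsup_T V(T)/T$. A *rotation* is a family of schedules $\mathbf u\mathbf v^k\mathbf u'$, $k\ge0$, with a fixed opening $\mathbf u$, a fixed nonempty tour $\mathbf v$, and a fixed ending $\mathbf u'$. We consider two decision problems.

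> **Break-even problem.**
> INSTANCE: A stationary instance and a rational overhead $\alpha$ per period.
> QUESTION: Is $V(T)\ge\alpha T$ for some $T\ge1$?

> **Horizon problem of a fixed stationary instance.**
> INSTANCE: A horizon $T$ and a target $\Pi$, both in binary.
> QUESTION: Is $V(T)\ge\Pi$?

### 3.3 Decomposition of Profit by Spawning Period

We credit each unit of demand to the period in which it is spawned. Let $p_j^t=(p_j^{L,t},p_j^{F,t})$ be what the players eventually earn from one unit spawned by $j$ in period $t$. If $j$ is served at location $i$ in period $t$, this pair is $(r_i,0)$, $(0,r_i)$ or $(\rho r_i,(1-\rho)r_i)$. Otherwise $p_j^t=p_j^{t+1}$, where $p_j^{T+1}=(0,0)$. Thus $\mathbf p^t$ lies in a finite set and is determined by $y_t$, $z_t$ and $\mathbf p^{t+1}$. After multiplying rewards by the denominator of $\rho$, we may assume that it is integral.

For a fixed $\mathbf y$, define
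$$F_t(\mathbf z)=\sum_{s\ge t}\sum_j d_j^s\,p_j^{F,s},\qquad F_t^\star=\max_{\mathbf z}F_t(\mathbf z),\qquad U_t(\mathbf z)=\sum_{s\ge t}\ \sum_{j:\,p_j^s=(0,0)}d_j^s .$$
Here $F_t$ is the follower's profit, and $U_t$ is the unserved demand, in the game restricted to periods $t,\dots,T$.

## 4 Theoretical Results

### 4.1 Optimistic Variant of the CDFLP-CCD

Suppose that all spawning demands are at most $\bar d$, and set
$$W=|\mathcal J|\,\bar d\,\max_i r_i,\qquad H=|\mathcal I|(|\mathcal I|+1),\qquad B=HW .$$

**Lemma 1.** *If $\mathbf z\in\mathcal F(\mathbf y)$, then $F_t^\star-F_t(\mathbf z)\le B$ and $U_t(\mathbf z)\le2B$ for all $t$.*

The demand waiting at period $t$ can be arbitrarily large, yet the follower gives up at most $B$ of later profit to collect it. The reason is that any $H$ consecutive periods contain a stretch in which the leader visits no new location. During this stretch, he can visit all locations in the order in which he intended to use them. Because of this bound, the optimality of a reaction can be checked with finite memory, reading time backwards.

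**Proposition 1.** *Given a market and $\bar d$, one can construct a finite digraph, independent of $T$, with a source, a set of terminals, arc labels and integer arc lengths, with the following property. A walk from the source to a terminal with labels $(y_T,z_T,\mathbf d^T),\dots,(y_1,z_1,\mathbf d^1)$ exists if and only if $\mathbf z\in\mathcal F(\mathbf y)$, and its length is then $\pi^L(\mathbf y,\mathbf z)$. If rewards are identical, a second set of terminals selects exactly the reactions in $\mathcal F(\mathbf y)$ that minimise $\pi^L$.*

**Theorem 1.** *Consider the optimistic variant, or the pessimistic variant with identical rewards.*

1. *For a fixed market and a fixed $\bar d$, an optimal schedule can be found with $O(T)$ arithmetic operations, even if demands vary over time.*
2. *For a stationary instance, one can compute a threshold and finitely many rotations such that, for every $T$ above the threshold, one of these rotations contains an optimal schedule.*
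3. *The long-run profit is rational and computable, the break-even problem is decidable, and the horizon problem of every fixed stationary instance is in P.*

Our bound on the size of the digraph is doubly exponential in the size of the market, so Theorem 1 is a structural result rather than a practical algorithm. It shows that a long horizon alone does not make the optimistic variant hard.

### 4.2 Pessimistic Variant of the CDFLP-CCD

Lemma 1 bounds differences in the follower's profit only. With unequal rewards, two reactions may remain tied for him while drifting arbitrarily far apart for the leader. We use this to simulate automata.

A *min-plus automaton* over a finite nonempty alphabet $\Sigma$ has a finite state set $Q$, initial states, final states, and a finite set $E\subseteq Q\times\Sigma\times\mathbb Z\times Q$ of weighted transitions. Let $f(w)$ be the least weight of an accepting run on the word $w$. The automaton is *total* if every word has an accepting run, in which case the empty word has value $0$. Define
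$$G(n)=\max\big\{f(w_1)+\dots+f(w_k):\ k\ge0,\ |w_1|+\dots+|w_k|\le n\big\}.$$
This function is nonnegative, nondecreasing and superadditive.

**Theorem 2.** *Fix a rational $\rho\in(0,1]$. From a total min-plus automaton, one can compute positive integers $c,K$ and a stationary instance with splitting factor $\rho$, in which one location has reward $c$ and all others have reward $c+1$, such that for every $T\ge1$*
$$V^p(T)=c(c+1)T-2Kc+G(\lfloor T/2\rfloor)-\varepsilon_T, \tag{1}$$
*where $\varepsilon_T=0$ for odd $T$ and $0\le\varepsilon_T\le K$ for even $T$. In particular, $V^p(T)/T$ converges to*
$$\lambda^p=c(c+1)+\tfrac12\max\Big\{0,\ \sup_{|w|\ge1}f(w)/|w|\Big\}. \tag{2}$$
*The integer $c$ can be made arbitrarily large.*

In this market the leader spells a word, returning to the exceptional location between letters. The follower answers with a run of the automaton, whose current state is recorded by the one customer left waiting. All accepting runs give him the same profit, and he picks the one that is worst for her.

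The main difficulty is that the leader can use the follower's locations too. A bounded penalty cannot deter her, because breaking one tie early may raise her profit by an amount proportional to $T$. The construction therefore makes every departure from the intended pattern restart the simulation without favouring any run.

**Theorem 3.** *Fix a rational $\rho\in(0,1]$, and consider the pessimistic variant on stationary instances with splitting factor $\rho$ in which all locations but one have the same reward.*

1. *The break-even problem is undecidable. So is the question of whether $\lambda^p$ exceeds a given integer.*
2. *There is a fixed instance whose horizon problem is PSPACE-complete.*
3. *There is a fixed instance with $\lambda^p\in\mathbb Z+(3-\sqrt5)/4$. For every rotation in this instance there is a $\delta>0$ such that, for large $T$, a schedule of length $T$ in the rotation guarantees at most $V^p(T)-\delta T$.*

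By Theorem 1, the exceptional location cannot be dispensed with, and neither can pessimistic tie-breaking (in part 2, unless P = PSPACE).

## 5 Managerial Insights

Silva et al. (2026) define the *price of competition* as the joint profit under cooperation divided by the sum of the profits under competition. On their short horizons, they find it to be particularly high with identical rewards. This effect is transient.

**Corollary 1.** *Consider a stationary instance with identical rewards $r$, and let $D=\sum_jd_j$. Then $0\le V^o(T)-V^p(T)\le2Br$ for all $T$. In both variants, the price of competition is at most $DT/(DT-2B)$ whenever $DT>2B$.*

A company with equally profitable sites therefore loses nothing in the long run by planning with rotations or by misjudging how its competitor breaks ties. These conclusions are sensitive to the data. Since $c$ can be arbitrarily large in Theorem 2, an arbitrarily small relative discount at one site can make every rotation suboptimal against a pessimistic follower. Moreover, no computable bound tells a pessimistic planner how many horizons to examine before concluding that the business cannot break even.

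## 6 Conclusion

The two variants of the CDFLP-CCD behave very differently on long horizons. The optimistic variant has finite memory and cyclic optimal schedules. The pessimistic variant shares these properties under identical rewards, and has an undecidable break-even problem once one reward may differ.

Three questions remain open. Our simulation needs $\rho>0$, so the pessimistic variant with $\rho=0$ is not settled. It also uses general rankings, and we do not know whether rankings induced by planar distances suffice. Finally, we have not determined the exact complexity of the optimistic long-run profit when the market is part of the input.

## Appendix A: Mathematical Proofs

### A.1 Cyclic-Schedule Proofs

#### A.1.1 Proof of Lemma 1

Fix $t\in\{1,\dots,T+1\}$ and a schedule $\mathbf z^\star$ attaining $F_t^\star$. If $t\le H$, then
$$F_t^\star\le\pi^F(\mathbf y,\mathbf z^\star)\le\pi^F(\mathbf y,\mathbf z)\le B+F_t(\mathbf z).$$

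Suppose that $t>H$ and let $t_0=t-H$. Cut the periods $t_0,\dots,t-1$ into $|\mathcal I|+1$ stretches of $|\mathcal I|$ consecutive periods. The set of locations used by the leader since $t_0$ grows in at most $|\mathcal I|$ stretches. Hence there is a stretch, starting at some period $\tau$, in which she only uses locations that she already used in $t_0,\dots,\tau-1$.

List all locations in the order of their first use by $\mathbf z$ from period $\tau$ on, with the unused ones last. Let $\mathbf z'$ agree with $\mathbf z$ before $\tau$, run through this list during the stretch, open nothing afterwards up to period $t-1$, and agree with $\mathbf z^\star$ from $t$ on. We claim that, for all $s\le t_0$ and all $j$,
$$p_j^{F,s}(\mathbf z')\ge p_j^{F,s}(\mathbf z)+\mathbb I\big[p_j^s(\mathbf z)=(0,0)\big]. \tag{3}$$

If $j$ is served under $\mathbf z$ in one of the periods $s,\dots,\tau-1$, then $p_j^s(\mathbf z')=p_j^s(\mathbf z)\ne(0,0)$. Otherwise the leader avoids $C_j$ in these periods, and therefore throughout the stretch. Under $\mathbf z'$, the follower alone then serves $j$ at the first listed location $i\in C_j$, so the left-hand side is $r_i\ge1$. This proves (3) if $p_j^{F,s}(\mathbf z)=0$. If $p_j^{F,s}(\mathbf z)>0$, this payoff is earned at the first location of $C_j$ that $\mathbf z$ uses from $\tau$ on. That location is $i$, so the right-hand side is at most $r_i$.

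We sum (3), weighted by demands, over $s<t_0$. The periods $t_0,\dots,t-1$ contribute at most $B$ to $\pi^F(\mathbf y,\mathbf z)$, so
$$0\ge\pi^F(\mathbf y,\mathbf z')-\pi^F(\mathbf y,\mathbf z)\ge\big[U_1(\mathbf z)-U_{t_0}(\mathbf z)\big]-B+\big[F_t^\star-F_t(\mathbf z)\big].$$
Both brackets are nonnegative, so each is at most $B$. Taking $t=T+1$ gives $U_1\le B+U_{t_0}\le2B$. If $T+1\le H$, then $U_1\le B$ directly. Finally, $U_t\le U_1$ for all $t$. $\square$

#### A.1.2 Proof of Proposition 1

Call a suffix $z_t\cdots z_T$ *admissible* if $F_s^\star-F_s\le B$ and $U_s\le2B$ for all $s\ge t$. Its *record* is $(\mathbf p^t,F_t^\star-F_t,U_t)$, which lies in a finite set independent of $T$. Let $R_t$ be the set of records of admissible suffixes, so that $R_{T+1}=\{(\mathbf 0,0,0)\}$.

We show that $R_t$ is determined by $R_{t+1}$, $y_t$ and $\mathbf d^t$. A record $(\mathbf p,g,u)\in R_{t+1}$ and a choice of $z_t$ determine $\mathbf p^t$, $U_t$ and
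$$v=\sum_jd_j^tp_j^{F,t}-g=F_t-F_{t+1}^\star .$$
By Lemma 1, applied to the periods $t,\dots,T$, any suffix attaining $F_t^\star$ is admissible. The maximum $v^\star$ of $v$ over all records and choices is therefore $F_t^\star-F_{t+1}^\star$. The extended suffix has record $(\mathbf p^t,v^\star-v,U_t)$, and it is admissible exactly when $v^\star-v\le B$ and $U_t\le2B$.

The nodes of the digraph are the pairs formed by a set of records and one of its members. The source is given by $R_{T+1}$ and its only member. An arc labelled $(y_t,z_t,\mathbf d^t)$ updates the set as above and extends the distinguished record by $z_t$. It exists when the new record meets both bounds, and has length $\sum_jd_j^tp_j^{L,t}$. Walks of $T$ arcs from the source then correspond to pairs $(\mathbf y,\mathbf z)$ with $\mathbf z$ admissible, and have length $\pi^L(\mathbf y,\mathbf z)$. The terminals are the nodes whose distinguished record has $g=0$. Since every optimal reaction is admissible, they select exactly $\mathcal F(\mathbf y)$.

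With identical rewards $r$, we have
$$\pi^L+\pi^F=r\Big(\sum_{t,j}d_j^t-U_1\Big). \tag{4}$$
The pessimistic reactions are thus the optimal reactions that maximise $U_1$. They are selected by the terminals whose distinguished record has the largest $u$ among the records of the set with $g=0$. $\square$

#### A.1.3 Proofs of Theorem 1 and Corollary 1

We include the classical exchange argument for completeness.

**Lemma 2.** *Suppose that a digraph with $N$ nodes and rational arc lengths has a source–terminal walk of $T\ge N$ arcs. Then some longest such walk consists of an initial part, $k\ge0$ copies of a simple cycle, and a final part, where both parts have fewer than $N^2$ arcs.*

*Proof.* Take a longest walk. Among the simple cycles sharing a node with it, let $\Gamma$ have the largest mean length, and split the walk into two parts at a shared node. A part with at least $N^2$ arcs contains $N$ nonoverlapping subwalks that are simple cycles. As $\Gamma$ has at most $N$ arcs, some nonempty subset of these cycles has a total number of arcs divisible by that of $\Gamma$. Delete them and insert copies of $\Gamma$ between the two parts to restore $T$ arcs. The length does not decrease, and the part becomes shorter. Repeat as long as possible. $\square$

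Part 1 of Theorem 1 is dynamic programming over $T$ copies of the digraph of Proposition 1. For a stationary instance, keep only the arcs with the given demand vector, and enumerate the finitely many triples allowed by Lemma 2. Reversing their leader labels gives the rotations of part 2.

Each triple is available for an arithmetic progression of horizons. On this progression its length is an affine function of $T$, whose slope is the mean length of its cycle. For $T\ge N$, the value $V(T)$ is the maximum of the available functions. Hence $\lambda$ is the largest slope, and $V(T)$ can be evaluated in time polynomial in $\log T$. The break-even problem reduces to the horizons $T<N$ and one linear inequality on each progression. This proves part 3. $\square$

For Corollary 1, equation (4) and Lemma 1 give $r(DT-2B)\le\pi^L+\pi^F\le rDT$ for every optimal reaction. Since $\pi^F$ is constant on $\mathcal F(\mathbf y)$, the first claim follows. The second follows because cooperation earns at most $rDT$. $\square$

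### A.2 Simulation Proof

This section proves Theorem 2.

**Normalisation.** We may assume that
$$G(n)=\max_{|w|=n}f(w). \tag{5}$$
To achieve this, add a blank symbol and a marked copy $\bar a$ of each letter $a$. For every final state $q$ and initial state $q_0$, add a blank transition of weight $0$ from $q$ to $q_0$, and a transition $(q,\bar a,\omega,q')$ for each transition $(q_0,a,\omega,q')$. The new automaton is total. It cuts its input at each blank and before each marked letter, and sums the old $f$ over the pieces. It therefore satisfies (5), with $G$ unchanged.

**Auxiliary graph.** Let $K\ge1$ be an integer larger than every $|\omega|$. Let $h$ be a new symbol and $L=\Sigma\cup\{h\}$. We call $\Sigma$ and $\{h\}$ the two *classes*, and write $\bar X$ for the class other than $X$.

The auxiliary graph has vertex set $Q\cup E\cup\{\mathrm{in},\mathrm{out}_1,\mathrm{out}_2\}$, of size $\nu$. Its labelled arcs are as follows, where "out" stands for each of the two sinks.

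- For each $e=(q,a,\omega,q')\in E$, there are arcs $q\xrightarrow{a}e$ and $e\xrightarrow{h}q'$. There is also $\mathrm{in}\xrightarrow{a}e$ if $q$ is initial, and $e\xrightarrow{h}\mathrm{out}$ if $q'$ is final.
- There is an arc $\mathrm{in}\xrightarrow{h}q$ for each initial $q$, and $q\xrightarrow{a}\mathrm{out}$ for each final $q$ and each $a\in\Sigma$.
- There is an arc from in to out with each label in $L$.

Define the potential $\psi(\mathrm{in})=-K$, $\psi(\mathrm{out})=K$, $\psi(q)=0$, and $\psi(e)=-\omega$ for a transition $e$ of weight $\omega$. For an arc $z$, let $\Delta(z)=\psi(\operatorname{head}z)-\psi(\operatorname{tail}z)$, which exceeds $-K$. Along any walk, $\Delta$ sums to at most $2K$, with equality exactly for the walks from in to a sink.

Let $s$ be a nonempty word over $L$ that alternates between the classes. Let $w(s)$ be the word formed by its letters that are followed by $h$, and let $\kappa(s)=\mathbb I[s\text{ starts with }h]+\mathbb I[s\text{ ends with }h]$.

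**Lemma 3.** *Fix either sink. On the walks labelled $s$ from in to this sink, the sum of $\Delta$ over the $h$-arcs takes exactly the values $\Omega+\kappa(s)K$, where $\Omega$ is the weight of an accepting run on $w(s)$.*

*Proof.* If $|s|=1$, the only walk is the direct arc, $w(s)$ is empty, and the sum is $\kappa(s)K$. If $|s|\ge2$, each letter other than the last symbol of $s$ leads to a vertex of $E$, and each such $h$ leads to a vertex of $Q$. By the definition of the arcs, the inner vertices describe an accepting run on $w(s)$, and every accepting run arises. The $h$-arc leaving a transition contributes its weight, plus $K$ if it enters the sink. An initial $h$-arc contributes $K$. $\square$

**Reduction.** Let $m=3K$ and $\Lambda=(4\nu+1)m$, and choose an integer $P\ge\max\{4,2/\rho\}$. Orders that are not specified below are arbitrary.

- **Locations.** These are the symbols of $L$, the arcs of the auxiliary graph, and *guards* $g_1,\dots,g_P$. They form blocks $Z_1,\dots,Z_P$, indexed modulo $P$. Guard $g_k$ lies in $Z_k$, all arcs lie in $Z_1$, and $L\subseteq Z_2$.
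- **Replies.** The *replies* to $y\in L$ are the arcs labelled $y$. The only reply to $y\in Z_k\setminus L$ is $g_{k-1}$. A reply thus always lies in the preceding block. Set $b(y)=\Lambda+1$ for $y\in\Sigma$, $b(h)=\Lambda$, and $b(y)=2\Lambda$ otherwise. For a reply $z$ to $y$, let $\mu(z,y)=b(y)+\Delta(z)>0$, with $\Delta=0$ on guards. Let $M\ge2\Lambda$ be the sum of all these numbers.
- **Pair-customers.** For each $y$ and each reply $z$ to $y$, there are two customers of demand $\mu(z,y)$. With $i_1,\dots,i_l$ the remaining locations, their rankings are
$$z\succ y\succ i_1\succ\dots\succ i_l\succ0\qquad\text{and}\qquad i_l\succ\dots\succ i_1\succ z\succ y\succ0 .$$
- **Cycle-customers.** For each $k$, two customers of demand $M$ rank the blocks as $Z_k\succ Z_{k+1}\succ\dots\succ Z_{k-1}\succ0$. They use opposite orders within every block.
- **Memory-customers.** For each vertex $v$ and class $X$, customer $(v,X)$ has demand $m$. It first ranks $g_1\succ\dots\succ g_P$. Next come the arcs with label in $X$ and tail $v$, together with the arcs with label in $\bar X$ and head different from $v$. The locations in $X$ come last, and no other location is considered.
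- **Rewards.** Let $c=3M-\Lambda-1+(\nu-1)m$. Location $h$ has reward $c$, and all others have reward $c+1$.

Since $c>K$ and $K$ can be increased freely, $c$ can be made arbitrarily large.

Now fix any schedule $\mathbf y$ of the leader. A *segment* is a maximal interval of periods on which $\mathbf y$ stays in $L$ and alternates between the classes. Given $\mathbf z$, period $t$ is *matched* if $y_t=0$ or $z_t$ is a reply to $y_t$. It is a *jump* if $t$ and $t+1$ are matched, lie in the same segment, and $\operatorname{head}z_t\ne\operatorname{tail}z_{t+1}$. The *loss* of period $t$ is the amount of demand spawned in $t$ that the follower never obtains. We split it into a *memory* part, from the memory-customers, and a *regular* part, from all other customers.

**Regular loss.** Pair- and cycle-customers consider every location and have total demand $2M(P+1)$. We claim that, if $y_t\ne0$, then
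$$\text{the regular loss of } t\ \begin{cases}=3M-b(y_t)-\Delta(z_t)&\text{if } t\text{ is matched},\\ \ge3M&\text{otherwise.}\end{cases} \tag{6}$$

Consider distinct locations $y$ and $z$. The cycle-customers who prefer $y$ have demand $2Ml$ if $z$ lies $l$ blocks before $y$, where $1\le l<P$. They have demand $MP$ if the two locations share a block. Each couple of pair-customers agrees on its own pair and disagrees on every other pair. Hence the pair-customers who prefer $y$ have demand $M-\mu(z,y)$ if $z$ is a reply to $y$, and at least $M$ otherwise. This proves (6) for $z_t\notin\{0,y_t\}$. In the two remaining cases, the loss is at least $2\rho M(P+1)\ge3M$.

**Memory loss.** Define the following quantity, which depends on $\mathbf y$ only:
$$\eta_t=\begin{cases}(\nu-1)m+m\,\mathbb I[t=T\text{ or }y_{t+1}=g_1]&\text{if }y_t\in L,\\ 2\nu m&\text{if }y_t=g_1,\\ 0&\text{otherwise.}\end{cases}$$
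Note that $\eta_t\le2\nu m$. Suppose that $t$ is matched, and that $t=T$ or $t+1$ is matched. We claim that
$$\text{the memory loss of }t\ \ge\ \eta_t+m\,\mathbb I[t\text{ is a jump}]. \tag{7}$$

If $y_t=g_1$, then $z_t=g_P$ and the leader serves every memory-customer. If $y_t$ lies in a class $X$, she serves the $\nu-1$ customers $(v,X)$ with $v\ne\operatorname{tail}z_t$. The follower serves all other memory-customers except the *waiting customer* $(\operatorname{head}z_t,\bar X)$, whom nobody serves. This customer remains unserved if $t=T$. The leader serves it in period $t+1$ if $y_{t+1}=g_1$ or if $t$ is a jump. These three cases are mutually exclusive. For all other values of $y_t$, the right-hand side of (7) is zero.

**Optimal reactions.** Let $k$, $u$ and $x$ be the numbers of segments, unmatched periods and jumps. Deleting the unmatched periods and cutting at the jumps splits the follower's locations on the segments into at most $k+u+x$ walks. So $\Delta$ sums to at most $2K(k+u+x)$ over the matched periods with $y_t\neq0$. Moreover, the hypothesis of (7) fails for at most $2u$ periods. Put
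$$\Phi=\sum_{t:\,y_t\ne0}\big(3M-b(y_t)\big)+\sum_t\eta_t-2Kk ,$$
which depends on $\mathbf y$ only. From (6), (7) and $b\ge\Lambda$, we obtain
$$\text{total loss}\ \ge\ \Phi+(\Lambda-4\nu m-2K)u+(m-2K)x\ =\ \Phi+K(u+x). \tag{8}$$

Call $\mathbf z$ *canonical* if it meets four conditions:

- every period is matched;
- $z_t$ is a guard whenever $y_t=0$;
- on each segment, $\mathbf z$ is a walk from in to a sink;
- consecutive segments end in different sinks.

Canonical schedules exist by Lemma 3 and totality, and the accepting run can be chosen independently on each segment.

We check that a canonical schedule has total loss $\Phi$. If $y_t=0$, the follower's guard serves every customer. If $y_t\notin L\cup\{0,g_1\}$, every memory-customer prefers his guard to $y_t$. If $y_t=g_1$, the memory loss is $2\nu m$. It remains to show that, when $y_t$ lies in a class $X$, $t<T$ and $y_{t+1}\ne g_1$, he serves the waiting customer in period $t+1$.

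- If $y_{t+1}\in\bar X$, the walk continues, so $\operatorname{tail}z_{t+1}=\operatorname{head}z_t$. The customer prefers $z_{t+1}$ to $y_{t+1}$.
- If $y_{t+1}\in X$, a new segment starts. Then $\operatorname{head}z_t$ is a sink that the new walk does not visit. The customer considers $z_{t+1}$ and does not consider $y_{t+1}$.
- Otherwise, $z_{t+1}$ is a guard that the customer prefers to $y_{t+1}$.

The follower's profit is at most $(c+1)(\text{total demand}-\text{total loss})$, with equality if he never uses $h$. By (8), every canonical schedule therefore belongs to $\mathcal F(\mathbf y)$.

Conversely, every $\mathbf z\in\mathcal F(\mathbf y)$ has total loss $\Phi$, so all the inequalities behind (8) are tight. Thus $u=x=0$, the reaction is a walk from in to a sink on each segment, and it loses no demand beyond what was identified in (6) and (7).

**Profit of the leader.** Write $\alpha=c(c+1)$ and $\gamma=2Kc$, and let $\mathbf z\in\mathcal F(\mathbf y)$. By the last paragraph, the leader serves exactly $c-\Delta(z_t)$ units in a period with $y_t\in\Sigma$, and $c+1-\Delta(z_t)$ units in a period with $y_t=h$. In any other period she serves at most $3M-2\Lambda+(2\nu+1)m\le c-2K$ units, and so earns at most $\alpha-\gamma$.

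In a period with $y_t\in L$, her profit is therefore
$$\alpha-(c+1)\Delta(z_t)+\mathbb I[y_t=h]\,\Delta(z_t).$$
On a segment spelling the word $s$, the values $\Delta(z_t)$ sum to $2K$. By Lemma 3, her profit on this segment is
$$\alpha|s|-\gamma-(2-\kappa(s))K+\Omega, \tag{9}$$
where $\Omega\ge f(w(s))$ is the weight of the follower's run.

**Positive direction.** Let $n=\lfloor T/2\rfloor$, and let $a_1\cdots a_n$ attain (5). For odd $T$, the leader plays $ha_1h\cdots a_nh$, which is one segment with $\kappa=2$. For even $T$, she omits the first $h$, so that $\kappa=1$. By (9), every optimal reaction leaves her at least $\alpha T-\gamma+G(n)-K\,\mathbb I[T\text{ even}]$.

**Negative direction.** Let $\mathbf y$ be arbitrary, with segments $s_1,\dots,s_k$. Take a canonical reaction that uses a run of least weight on each segment. Each segment, and each period outside the segments, costs the leader at least $\gamma$ against the baseline of $\alpha$ per period, apart from the term $\Omega$ in (9). Since $T\ge1$, she earns at most $\alpha T-\gamma+\sum_i f(w(s_i))$. As $\sum_i2|w(s_i)|\le T$, the last sum is at most $G(\lfloor T/2\rfloor)$. This proves (1).

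Finally, let $\sigma$ be the maximum in (2), taken for the original automaton. Then $0\le G(n)\le\sigma n$, and $G(n)\ge\lfloor n/|w|\rfloor f(w)$ for every nonempty $w$. Hence $G(n)/n\to\sigma$, which gives (2). $\square$

### A.3 Hardness Proofs

This section proves Theorem 3. We keep the notation $\alpha=c(c+1)$ and $\gamma=2Kc$.

A *counter machine* has finitely many control states and counters, all counters being initially zero. An instruction may test counters for being zero or positive, changes the state, and adds $-1$, $0$ or $1$ to each counter. It only decrements counters that it tests for positivity. The machine may be nondeterministic, and we view computations as nonempty words of instructions. The next lemma is in essence the construction of Almagor et al. (2011).

**Lemma 4.** *From a counter machine, one can compute a total automaton whose function $f_0$ equals $0$ on accepting computations and is at most $-1$ on all other nonempty words.*

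*Proof.* Take the union of three automata. The first accepts every word with weight $0$. The second accepts, with weight $-1$, the nonempty words that are not paths from the initial control state to an accepting one. The third guesses a counter, a type of test, and an instruction performing that test. It accumulates weight $-y$ for a zero test and $y-1$ for a positivity test, where $y$ is the sum of the earlier updates of that counter.

On an accepting computation, all accepting runs have nonnegative weight. On any other path to an accepting state, consider the first test that fails. The counters are nonnegative up to that point, so the corresponding run has weight at most $-1$. $\square$

We can add $|w|$ to the function of an automaton by adding $1$ to every weight. We can also add a constant on nonempty words, by charging it to the transitions that leave fresh copies of the initial states.

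#### A.3.1 Undecidability

It is undecidable whether a counter machine has an accepting computation (Minsky, 1967). Apply Theorem 2 with $f=f_0+1$ on nonempty words. If there is no accepting computation, then $G\equiv0$, so $V^p(T)<\alpha T$ for all $T$ and $\lambda^p=\alpha$. If there is one, then $\lambda^p>\alpha$ by (2), so $V^p(T)\ge\alpha T$ for large $T$. $\square$

#### A.3.2 PSPACE-Completeness

For membership, guess $y_T,\dots,y_1$ one at a time. For each node of the digraph of Proposition 1, store the least length of a walk from the source with the guessed leader labels and the given demands. Accept if, after $T$ steps, the minimum over the terminals is at least $\Pi$. This takes polynomial space, and Savitch's theorem removes the nondeterminism.

For hardness, let $S$ be a PSPACE-complete set of positive integers, written in binary, that is decidable in linear space. Codes of true quantified Boolean formulas form such a set. The usual encoding of a tape by integers (Minsky, 1967; Fischer et al., 1968) gives a deterministic counter machine that, started with $x$ in an input counter, decides whether $x\in S$ with all counters polynomially bounded in $x$. This decider never repeats a configuration. It therefore halts in fewer than $(x+1)^e$ steps, for a constant $e$.

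We build a machine with two phases. The first phase takes a nondeterministically chosen number $x\ge1$ of steps, each incrementing the input counter and $e$ clock counters. The second phase runs the decider, which idles after halting, in lockstep with a clock.

The clock stores a point of $\{0,\dots,x\}^e$, each coordinate being held by two counters with sum $x$. It also keeps one direction per coordinate in its control state. It starts in a corner, with all directions pointing inwards. Each step moves the first coordinate that can move in its direction, and reverses the directions of the preceding coordinates. By induction on $e$, exactly $(x+1)^e-1$ moves occur. One more step detects the end and accepts if the decider has accepted.

The lengths of the accepting computations are thus the numbers $n(x)=x+(x+1)^e$ with $x\in S$. The map $x\mapsto n(x)$ is injective and computable in polynomial time.

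Apply Theorem 2 to this fixed machine, with $f(w)=f_0(w)+|w|-1$ on nonempty words. In the definition of $G(n)$, a choice of $k\geq1$ nonempty words has value at most their total length minus $k$. Hence, for $n\ge2$, we have $G(n)\ge n-1$ exactly when some accepting computation has length $n$. With $n=n(x)$, equation (1) gives
$$x\in S\iff V^p(2n+1)\ge\alpha(2n+1)-\gamma+n-1. \qquad\square$$

#### A.3.3 Irrational Long-Run Profit

Write a word over $\{a,b\}$ as $w=a^{x_1}b\,a^{x_2}b\cdots b\,a^{x_k}$ with $x_i\ge0$. Set $x_i=0$ for $i>k$ and $\xi_i=x_i-x_{i+1}-x_{i+2}$. Define
$$f(w)=x_1-3\max_A\sum_{i\in A}\xi_i ,$$
where $A$ ranges over the subsets of $\{1,\dots,k\}$ whose elements differ by at least $3$. A total automaton computes $f$. It guesses $A$ block by block, and only remembers whether it is in the first block and its position in the current selected triple.

The indices with $\xi_i>0$ split into three residue classes modulo $3$, so $f(w)\le x_1-\sum_i\xi_i^+$, where $\xi^+=\max\{\xi,0\}$. Let $\varphi=(1+\sqrt5)/2$ and $\theta_i=1-(-1/\varphi)^i$. Then $\theta_0=0$, $\theta_1=\varphi$, $0\le\theta_i\le\varphi^2$, and $\theta_i-\theta_{i-1}-\theta_{i-2}=-1$ for $i\ge2$. Therefore
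$$\varphi^2\sum_i\xi_i^+\ \ge\ \sum_i\theta_i\xi_i\ =\ \varphi x_1-\sum_{i\ge2}x_i\ \ge\ \varphi^2x_1-|w| ,$$
and so $f(w)\le|w|/\varphi^2$.

Conversely, take $x_i=\mathrm{Fib}_{k+1-i}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$. Then $\xi_k=1$ and all other $\xi_i$ vanish, so
$$\frac{f(w)}{|w|}=\frac{\mathrm{Fib}_k-3}{\mathrm{Fib}_{k+2}+k-2}\longrightarrow\frac1{\varphi^2}.$$
Equation (2) now gives $\lambda^p=\alpha+(3-\sqrt5)/4$.

Finally, fix a rotation $\mathbf u\mathbf v^k\mathbf u'$. Take the digraph of Proposition 1, restricted to the given demands, and form its product with a finite automaton that recognises the reversed schedules of the rotation on the leader labels. The profit guaranteed by the schedule of length $T$ is the least length of a source–terminal walk of $T$ arcs in this product. By Lemma 2, applied with negated lengths, this profit divided by $T$ has finitely many limit points, all rational. Each is at most $\lambda^p$, and hence strictly below it. Since $V^p(T)/T\to\lambda^p$, the last claim of Theorem 3 follows. $\square$
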